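\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.3in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Optimal tail bounds for two-sided exponentials]{Optimal tail bounds for sums of two-sided exponential random variables with vector and real weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For sums of independent two-sided exponential random variables with vector weights, we find the optimal dimension-free exponent for deviations of the norm above its mean, in terms of the weak variance and the largest weight. For real weights with given variance and largest weight, we express the infimum and the supremum of the tail at every positive level as extrema over explicit one-parameter families. The first result extends a theorem of Li and Tkocz and the second one sharpens it.
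\end{abstract}

\maketitle

\section{Introduction}

Tails of weighted sums of exponential random variables are governed by the variance for moderate deviations and by the largest weight for large ones. Janson \cite{Jan} gave upper and lower bounds capturing the role of the largest weight for one-sided exponentials, and Li and Tkocz \cite{LT} did so in the symmetric case.

Throughout, $X_0,X_1,\ldots$ have density $\frac12e^{-|x|}$, the variables $Y,Y',Y_0,Y_1,\ldots$ are exponential with mean $1$, $G$ is standard Gaussian, and all of them are independent. For $S=\sum_{i=1}^n a_iX_i$ with positive weights, $\sigma^2=\Var(S)$ and $\alpha=\sigma/\max_i a_i$, the main theorem of \cite{LT} states that for $t>1$,
\begin{equation}\label{eq:LT}
\frac{1}{57\sqrt{\alpha t}}e^{-\alpha t}\leq \p{S>t\sigma}\leq \exp\left(-\frac{\alpha^2}{2}h\left(\frac{2t}{\alpha}\right)\right),
\end{equation}
where $h(u)=\sup_{0\leq\theta<1}\big(\theta u+\log(1-\theta^2)\big)$.

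We ask what the best bounds in terms of $\sigma$ and $\alpha$ are, both for real weights and for weights in an arbitrary normed space. In the latter case the answer is given by the best constant in a Hardy-type inequality. Let $\D$ be the set of nonzero nonincreasing functions $y\colon(0,\infty)\to[0,1]$ with bounded support. Write $\bar y(u)=\frac1u\int_0^u y$ and $\psi(p)=-p-\log(1-p)$, and define
\[
\Lambda(\theta)=\sup_{y\in\D}\frac{\int_0^\infty\psi(\theta\bar y)}{\int_0^\infty y^2}\quad(0\leq\theta<1),\qquad H(u)=\sup_{0\leq\theta<1}\big(\theta u-\Lambda(\theta)\big).
\]

\begin{theorem}\label{thm:vec}
Let $v_1,\ldots,v_n$ be vectors in a real normed space, not all zero. Let $S=\sum_{i=1}^nX_iv_i$, $\sigma^2=\sup_{\|\varphi\|\leq1}\Var(\varphi(S))$, the supremum being over linear functionals, and $\alpha=\sigma/\max_i\|v_i\|$. For every $t>0$,
\begin{equation}\label{eq:vec}
\exp\left(-\alpha t-\frac{\alpha\E\|S\|}{\sigma}\right)\leq\p{\|S\|>\E\|S\|+t\sigma}\leq\exp\left(-\frac{\alpha^2}{2}H\left(\frac{2t}{\alpha}\right)\right).
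\end{equation}
The function $H$ is optimal at every point: for all $u,\varepsilon>0$ there are such sums, with arbitrarily large $\alpha$, for which the probability in \eqref{eq:vec} at $t=\alpha u/2$ is at least $\exp\big(-\frac{\alpha^2}{2}(H(u)+\varepsilon)\big)$. Moreover,
\begin{equation}\label{eq:H}
\begin{gathered}
H(u)=\frac{u^2}{8}\quad(0<u\leq 8/7),\qquad H(u)\geq u-\log u-3\quad(u\geq1),\\
2h(u/2)\leq H(u)\leq h(u)\quad(u>0).
\end{gathered}
\end{equation}
\end{theorem}

As in \eqref{eq:LT}, both sides of \eqref{eq:vec} are $e^{-\alpha t+o(t)}$ as $t\to\infty$. For fixed $\alpha$, the upper bounds in \eqref{eq:LT} and \eqref{eq:vec} even have the same order $t^{\alpha^2/2}e^{-\alpha t}$. In the whole range $t\leq4\alpha/7$, the upper bound in \eqref{eq:vec} is exactly $e^{-t^2/4}$.

Bounds of the type \eqref{eq:vec} follow from Talagrand's two-level concentration inequality \cite{T1} (see also \cite{Mau,T2}). The closest earlier result we know of is the modified log-Sobolev inequality of Bobkov and Ledoux \cite{BL}. Through Herbst's argument, it gives the upper bound in \eqref{eq:vec} with $-2\theta\log(1-\theta)$ in place of $\Lambda(\theta)$. That function is asymptotic to $\Lambda$ at $0$, but it is strictly larger on $(0,1)$ and asymptotically twice as large at $1$, which leads to the order $t^{\alpha^2}e^{-\alpha t}$.

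Since $H\leq h$, Theorem \ref{thm:vec} does not sharpen \eqref{eq:LT} for real weights. There we determine the extreme values of the probability itself. For $s\geq0$, set
\[
R_s=X_1+\dots+X_{\lfloor s\rfloor}+\sqrt{s-\lfloor s\rfloor}\,X_{\lfloor s\rfloor+1}.
\]

\begin{theorem}\label{thm:real}
Let $S$, $\sigma$, $\alpha$ be as in \eqref{eq:LT} and let $m=\alpha^2/2$. For every $t>0$,
\begin{equation}\label{eq:real}
\begin{aligned}
\p{S>t\sigma}&\geq\inf_{1\leq s\leq m}\p{R_s+\sqrt{2(m-s)}\,G>\alpha t},\\
\p{S>t\sigma}&\leq\sup_{0<r\leq1}\p{X_0+\sqrt r\,R_{(m-1)/r}>\alpha t}.
\end{aligned}
\end{equation}
For all $\alpha\geq\sqrt2$ and $t>0$, the right-hand sides are the infimum and the supremum of $\p{S>t\sigma}$ over all $n$ and all positive weights with the given $\alpha$.
\end{theorem}

The lower bound in \eqref{eq:real} is at least $\frac12e^{-\alpha t}$ (by symmetry and \eqref{eq:shift} below), so it gains a factor of more than $28\sqrt{\alpha t}$ over \eqref{eq:LT}. Hallman \cite{Hal} studied the extremal problem for centred gamma sums with given variance and bounded weights, in a tail region whose starting point is left as a conjecture.

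We prove Theorem \ref{thm:vec} in Section \ref{sec:vec} by Talagrand's transportation method \cite{T2}. The new point is that the cost function is built after the coupling, from the decreasing rearrangement of the gradient. Theorem \ref{thm:real} is proved in Section \ref{sec:real}, where the Gaussian mixture representation used in \cite{LT} is combined with the method of perturbing pairs of weights from \cite{BDHP,SB}. Section \ref{sec:gen} treats Lipschitz functions and transportation costs. Section \ref{sec:rem} contains some remarks, including a description of $\Lambda$ through an explicit power series.

\section{Proof of Theorem \ref{thm:vec}}\label{sec:vec}

We assume $\|v_1\|=\max_i\|v_i\|=1$, so that $\sigma=\alpha$. We write $X=(X_1,\ldots,X_n)$ and denote the Legendre transform of a function $c$ by $c^*$.

\subsection{The upper bound}
We start with a family of transportation inequalities on the line.

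\begin{lemma}\label{lm:line}
Let $W$ be an even convex $C^1$ function with $W(0)=0$, $\sup|W'|<1$ and $W(z)+W'(z)\leq z$ for $z\geq0$. Put $c=W-\psi(|W'|)$. Let $\phi$ be $\lambda$-Lipschitz, $\lambda<1$, with $\E e^{\phi(X_1)}=1$, and let $T$ be the increasing map for which $T(X_1)$ has density $\rho(z)=\frac12e^{\phi(z)-|z|}$. Then
\[
\E c\big(T(X_1)-X_1\big)\leq\E\phi\big(T(X_1)\big).
\]
\end{lemma}

\begin{proof}
The map $T$ is $C^1$ and $\rho(T)T'=\frac12e^{-|x|}$, that is $\phi(T)=|T|-|x|-\log T'$. If $x$ and $T(x)$ are positive, then $T'=\rho(T)^{-1}\int_T^\infty\rho\in[\frac1{1+\lambda},\frac1{1-\lambda}]$. The same bounds hold if both are negative. The remaining $x$ form a compact set, so $\log T'$ is bounded.

With $g=z-x$ and $z_\pm=\max\{\pm z,0\}$, define
\[
A(x,z)=\begin{cases}g+W(g)-2W(z_+),&x\leq0,\\ g-W(g)+2W(z_-),&x\geq0.\end{cases}
\]
The two formulas agree at $x=0$. Thus $A$ is Lipschitz, it is $C^1$ off the line $x=0$, and $A(-x,-z)=-A(x,z)$. Integration by parts shows that $A_x+A_zT'-\sgn(x)A$, evaluated at $(X_1,T(X_1))$, has mean zero. We check below that $A_z>0$, so $A_zT'-\log T'\geq1+\log A_z$. Therefore $\E\phi(T(X_1))\geq\E J(X_1,T(X_1))$, where
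\[
J(x,z)=|z|-|x|+1+\log A_z+A_x-\sgn(x)A.
\]
It remains to prove that $A_z>0$ and $J\geq c(g)$. By symmetry we may take $x<0$. With $q=W'(g)$ and $p=W'(z_+)$, we have $A_x=-1-q$, $A_z=1+q-2p$ and
\[
J=2\big(z_+-W(z_+)\big)+W(g)-q+\log(1+q-2p).
\]
If $g\leq0$, then $z_+=p=0$ and $-1<q\leq0$, so $A_z>0$ and $J=c(g)$. If $g>0$, then $0\leq p\leq q<1$, so again $A_z>0$. In this case, put $\delta=\frac{q-p}{1-p}\in[0,1)$. Since $z_+-W(z_+)\geq p$,
\[
J-c(g)\geq 2(p-q)+\log\frac{1+q-2p}{1-q}=-2(1-p)\delta+\log\frac{1+\delta}{1-\delta}\geq0.\qedhere
\]
\end{proof}

The next lemma fits $W$ to a given function $y$.

\begin{lemma}\label{lm:cost}
Let $y\in\lambda\D$ with $0<\lambda<1$. There is $W$ as in Lemma \ref{lm:line} for which $c$ is convex and nonnegative, and $\int_0^\infty c^*(y)=\int_0^\infty\psi(\bar y)$.
\end{lemma}

\begin{proof}
The function $p=\bar y$ is nonincreasing and locally Lipschitz, with values in $(0,\lambda]$. It satisfies $(up)'=y$ a.e., and $up(u)$ is nondecreasing and eventually constant. Note that $\psi'(p)=p/(1-p)$ and let
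\[
\gamma(u)=\int_u^\infty\psi'(p(v))\frac{\dd v}{v}.
\]
This is a decreasing $C^1$ bijection of $(0,\infty)$, and $\gamma(u)=O(\log\frac1u)$ at $0$. Define an even function $W$ by $W(0)=0$ and $W'(\gamma(u))=p(u)$. It is convex and $C^1$, with $|W'|\leq\lambda$. Also,
\[
\gamma(u)-W(\gamma(u))=\int_u^\infty p(v)\frac{\dd v}{v}\geq up(u)\int_u^\infty\frac{\dd v}{v^2}=W'(\gamma(u)),
\]
so $W$ meets the assumptions of Lemma \ref{lm:line}.

We have $c(\gamma)=W(\gamma)-\psi(p)$ and $\psi'(p)=-u\gamma'$, hence $(c(\gamma))'=(p+up')\gamma'=y\gamma'$ a.e. Thus $c(z)=\int_0^zy\circ\gamma^{-1}$ for $z\geq0$. It follows that $c$ is convex and nonnegative, and that $y(u)$ is a subgradient of $c$ at $\gamma(u)$. Consequently, a.e.,
\[
c^*(y)-\psi(p)=y\gamma-W(\gamma)=\big(up\gamma-uW(\gamma)\big)'.
\]
The function in the last bracket lies between $0$ and $up\gamma$, so it vanishes at $0$ and at $\infty$. Integrating gives the claim.
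\end{proof}

For a bounded random vector $Z$ in $\R^n$, let $y_Z$ be the nonnegative nonincreasing right-continuous function on $(0,\infty)$ such that $|\{y_Z>s\}|=\sum_i\p{|Z_i|>s}$ for all $s>0$. It vanishes beyond $n$, and $\int_0^\infty\Theta(y_Z)=\sum_i\E\Theta(|Z_i|)$ for every Borel $\Theta\geq0$ with $\Theta(0)=0$.

\begin{proposition}\label{prop:coupling}
Let $f\colon\R^n\to\R$ be $\lambda$-Lipschitz in each variable, $0<\lambda<1$. There is an integrable random vector $X'$ such that for every random vector $Z$ in $[-\lambda,\lambda]^n$,
\[
\log\E e^{f(X)}\leq\E f(X')-\E\langle Z,X'-X\rangle+\int_0^\infty\psi(\bar y_Z).
\]
\end{proposition}

\begin{proof}
Let $f_i(z_1,\ldots,z_i)=\log\E e^{f(z_1,\ldots,z_i,X_{i+1},\ldots,X_n)}$ for $0\leq i\leq n$. Suppose that $X_1',\ldots,X_{i-1}'$ have been defined as functions of $X_1,\ldots,X_{i-1}$. Conditionally on these variables, the function
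\[
\phi_i=f_i(X_1',\ldots,X_{i-1}',\cdot)-f_{i-1}(X_1',\ldots,X_{i-1}')
\]
is as in Lemma \ref{lm:line}. We put $X_i'=T(X_i)$ with the corresponding map $T$. The vector $X'$ has density proportional to $e^{f(x)-\sum|x_i|}$, so it is integrable.

Given $Z$, take $W$ and $c$ from Lemma \ref{lm:cost} for $y=y_Z$ (if $y_Z=0$, take $W=c=0$). By Young's inequality and Lemma \ref{lm:line} applied conditionally,
\[
\E\langle Z,X'-X\rangle\leq\sum_i\E c(X_i'-X_i)+\sum_i\E c^*(|Z_i|)\leq\sum_i\E\phi_i(X_i')+\int_0^\infty\psi(\bar y_Z).
\]
The last sum telescopes to $\E f(X')-\log\E e^{f(X)}$.
\end{proof}

Suppose now that $B\subset[-\lambda,\lambda]^n$ is compact and convex, and
\begin{equation}\label{eq:lip}
f(x')-f(x)\leq\max_{z\in B}\langle z,x'-x\rangle,\qquad x,x'\in\R^n.
\end{equation}
Let $Z\in B$ be the maximiser of $\langle z,X'-X\rangle$ of least Euclidean norm. Proposition \ref{prop:coupling} gives
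\begin{equation}\label{eq:master}
\log\E e^{f(X)-\E f(X)}\leq\int_0^\infty\psi(\bar y_Z).
\end{equation}
Fix $0<\theta<1$ and take $f(x)=\theta\|\sum x_iv_i\|=\theta\max_{\|\varphi\|\leq1}\sum x_i\varphi(v_i)$. Then \eqref{eq:lip} holds with
\begin{equation}\label{eq:B}
B=\big\{z:\ \|z\|_\infty\leq\theta,\ \|z\|_2^2\leq\theta^2\alpha^2/2\big\}.
\end{equation}
Here $y_Z/\theta\in\D\cup\{0\}$ and $\int(y_Z/\theta)^2\leq\alpha^2/2$, so the right-hand side of \eqref{eq:master} is at most $\frac{\alpha^2}{2}\Lambda(\theta)$. By Markov's inequality,
\[
\p{\|S\|>\E\|S\|+t\sigma}\leq\exp\left(-\theta\alpha t+\frac{\alpha^2}{2}\Lambda(\theta)\right),
\]
and the infimum over $\theta$ is the upper bound in \eqref{eq:vec}.

\subsection{Estimates for $H$}
Upper bounds on $\Lambda$ come from a Bellman function argument.

\begin{lemma}\label{lm:bellman}
Let $\kappa>0$ and $0<\theta<1$. Suppose that $\eta$ is continuous on $[0,\theta]$ and $C^1$ on $(0,\theta)$, that $0\leq\eta(p)\leq p$, and that
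\begin{equation}\label{eq:ode}
2\kappa\eta'(p)\big(p-\eta(p)\big)\geq\frac{p}{1-p},\qquad0<p<\theta.
\end{equation}
Then $\Lambda(\theta)\leq\kappa\theta^2$.
\end{lemma}

\begin{proof}
Let $U(p)=2\kappa\int_0^p\eta$. Integrating \eqref{eq:ode} yields $\psi\leq2\kappa p\eta-U-\kappa\eta^2$. For $y\in\theta\D$ and $p=\bar y$ we have $up'=y-p$, so a.e.
\begin{equation}\label{eq:bellman}
\psi(p)+\big(uU(p)\big)'=\psi(p)+U(p)+2\kappa\eta(p)(y-p)\leq\kappa y^2-\kappa\big(y-\eta(p)\big)^2.
\end{equation}
Since $0\leq U(p)\leq\kappa p^2$, the function $uU(p(u))$ vanishes at $0$ and at $\infty$. Hence $\int\psi(\bar y)\leq\kappa\int y^2$.
\end{proof}

Write $\ell=-\log(1-\theta)$. We claim that for $0<\theta<1$,
\begin{equation}\label{eq:Lambda}
\max\{2\theta^2,\theta\ell\}\leq\Lambda(\theta)\leq\theta^2\big(1+\sqrt{1+\ell^2}\big)\leq-2\log(1-\theta^2),
\end{equation}
and that $\Lambda(\theta)=2\theta^2$ for $\theta\leq2/7$.

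For $y=\1_{(0,1)}$, the expansion $\psi(p)=\sum_{k\geq2}p^k/k$ gives $\int\psi(\theta\bar y)=\sum_{k\geq2}\frac{\theta^k}{k-1}=\theta\ell$. For $y=\min\{1,u^{-1/2}\}\1_{(0,M)}$, we have $\bar y=(2\sqrt u-1)/u$ on $(1,M)$, so $\int\bar y^2/\int y^2\to4$ as $M\to\infty$. As $\psi(p)\geq p^2/2$, the first inequality in \eqref{eq:Lambda} follows.

For the second one, let $\kappa=1+\sqrt{1+\ell^2}$ and $\beta_0=\frac12(1-\sqrt{1-2/\kappa})$. Then $2\kappa\beta_0(1-\beta_0)=1$ and $\kappa(1-2\beta_0)=\ell$. Define $\beta(p)<1$ by
\[
(1-\beta(p))^2=(1-\beta_0)^2+\kappa^{-1}\log(1-p).
\]
On $[0,\theta]$, this function increases from $\beta_0$ to $1-\beta_0$, so $2\kappa\beta(1-\beta)\geq1$. Also $2\kappa(1-\beta)\beta'=\frac1{1-p}$. Lemma \ref{lm:bellman} applies to $\eta=p\beta$, because
\[
2\kappa\eta'(p-\eta)=2\kappa p(1-\beta)(\beta+p\beta')\geq p\left(1+\frac p{1-p}\right)=\frac p{1-p}.
\]

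With $N=\sum_{k\geq0}\frac{\theta^{2k}}{k+1}$, the third inequality in \eqref{eq:Lambda} reads $\ell\leq2\sqrt{N(N-1)}$. Using $\frac{\theta^2}2\leq\frac\theta3+\frac{3\theta^3}{16}$ and $\theta^{2k+2}\leq\theta^{2k+1}$ for $k\geq1$, we get
\[
\ell\leq\frac43\theta+\frac{37}{48}\theta^3+\sum_{k\geq2}\frac{2\theta^{2k+1}}{2k+1}\leq\sum_{k\geq0}\frac{4\theta^{2k+1}}{2k+3}\leq2\sum_{k\geq0}\frac{\theta^k}{\sqrt{k+1}}\frac{\theta^{k+1}}{\sqrt{k+2}},
\]
and we conclude by the Cauchy--Schwarz inequality.

Finally, parametrise $p\in[0,2/7]$ by $p=v/(1+\frac32v+v^2)$, $0\leq v\leq1$, and let $\eta=p(1+v)/2$. Since $p\frac{\dd v}{\dd p}=\frac{v(1+3v/2+v^2)}{1-v^2}$,
\[
4\eta'(p-\eta)=p\left(1+\frac{v(1+v/2)}{1+v}\right)\geq p\left(1+\frac{v}{1+v/2+v^2}\right)=\frac p{1-p}.
\]
Lemma \ref{lm:bellman} with $\kappa=2$ completes the proof of the claim.

Now \eqref{eq:H} follows. We have $\Lambda\geq2\theta^2$ with equality at $\theta=u/4$ if $u\leq8/7$, which gives $H(u)=u^2/8$. The second assertion comes from $\Lambda\leq2+\ell$ at $\theta=1-1/u$. The third one comes from $-\log(1-\theta^2)\leq\theta\ell\leq\Lambda(\theta)\leq-2\log(1-\theta^2)$.

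\subsection{The lower bound and optimality}
The density of $X_1$ is even and unimodal, so
\begin{equation}\label{eq:shift}
\p{|X_1+z|>x}\geq\p{|X_1|>x}=e^{-x},\qquad z\in\R,\ x>0.
\end{equation}
Take $\varphi$ with $\|\varphi\|=\varphi(v_1)=1$ and condition on $X_2,\ldots,X_n$. We get $\p{\|S\|>x}\geq\p{|\varphi(S)|>x}\geq e^{-x}$, which is the lower bound in \eqref{eq:vec}.

To show that $H$ is optimal, we use Lorentz norms. For a nonzero $w$ with $1\geq w_1\geq\dots\geq w_n\geq0$, let $\|x\|_w=\sum_jw_jx_j^*$, where $x_1^*\geq\dots\geq x_n^*$ are the ordered $|x_i|$. The dual ball is the convex hull of the signed permutations of $w$. Thus the standard basis vectors have norm $w_1$, and the sum with these weights has $\sigma^2=2\|w\|_2^2$. We identify $w$ with the step function equal to $w_j$ on $(j-1,j]$ and to $0$ beyond $n$.

By R\'enyi's representation \cite{Ren} (see \cite{BT} for its use in concentration of order statistics), $(X_j^*)_{j\leq n}$ has the law of $(\sum_{i=j}^nY_i/i)_{j\leq n}$. Hence $\|X\|_w$ has the law of $\sum_{i\leq n}\bar w(i)Y_i$, and
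\begin{equation}\label{eq:renyi}
K_w(\theta):=\log\E e^{\theta(\|X\|_w-\E\|X\|_w)}=\sum_{i=1}^n\psi(\theta\bar w(i)),\qquad0\leq\theta<1.
\end{equation}
Given $y\in\D$ and an integer $k\geq1$, take $n=k^2$ and $w_j=k\int_{(j-1)/k}^{j/k}y$. Then $\bar w(i)=\bar y(i/k)$, so by monotonicity and Jensen's inequality,
\begin{equation}\label{eq:discr}
K_w(\theta)\geq k\int_{1/k}^k\psi(\theta\bar y),\qquad\sum_j\Theta(w_j)\leq k\int_0^\infty\Theta(y)\quad\text{for convex }\Theta\geq0.
\end{equation}
Letting $k\to\infty$, we see that the functions $L_w=K_w/\|w\|_2^2$ satisfy $\sup_wL_w\geq\Lambda$.

Fix $u,\varepsilon>0$. For every $\theta\in[0,1)$ there is $w$ with $\theta u-L_w(\theta)<H(u)+\varepsilon$. The choice $w=(1)$, for which $L_w=\psi$, works for all $\theta$ close to $1$. By compactness, finitely many vectors $w^1,\ldots,w^d$ suffice for all $\theta$. The set
\[
\big\{\xi\in\R^d:\ \text{for some }\theta\in[0,1),\ \xi_j\leq\theta u-L_{w^j}(\theta)\text{ for all }j\big\}
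\]
is then disjoint from $(H(u)+\varepsilon,\infty)^d$, and it is convex because the $L_w$ are convex. Separating the two sets, we find $\tau_j\geq0$ with $\sum\tau_j=1$ and
\[
\theta u-\sum_j\tau_jL_{w^j}(\theta)\leq H(u)+\varepsilon,\qquad0\leq\theta<1.
\]

Let $E$ be the $\ell_1$-sum of $\R$ and of $\lceil M\tau_j/\|w^j\|_2^2\rceil$ copies of the space normed by $\|\cdot\|_{w^j}$, for each $j\leq d$. Take its standard basis as the weights. Their largest norm is $1$. Weak variances add under $\ell_1$-sums, so here $\sigma^2=2s$ with $M\leq s\leq M+C$, where $C$ does not depend on $M$. The log-moment generating function $K$ of $\|X\|_E-\E\|X\|_E$ is infinite on $[1,\infty)$ and is at least $\psi+M\sum\tau_jL_{w^j}$ on $[0,1)$. Hence $K^*$ is finite and continuous on $(0,\infty)$, and for $M\geq Cu/\varepsilon$,
\[
K^*(su)\leq M(H(u)+\varepsilon)+Cu\leq s(H(u)+2\varepsilon).
\]
Now take the $\ell_1$-sum of $N$ copies of $E$. Then $\sigma^2=\alpha^2=2Ns$, and $t=\alpha u/2$ gives $t\sigma=Nsu$. Moreover, $\|S\|$ is a sum of $N$ independent copies of $\|X\|_E$. By Cram\'er's theorem,
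\[
\p{\|S\|>\E\|S\|+t\sigma}=e^{-NK^*(su)+o(N)}\geq\exp\left(-\frac{\alpha^2}2(H(u)+3\varepsilon)\right)
\]
for all large $N$. This proves Theorem \ref{thm:vec}.\hfill$\square$

\section{Proof of Theorem \ref{thm:real}}\label{sec:real}

After rescaling and relabelling, $S=X_0+\sum_{i=1}^n\sqrt{b_i}X_i$, where $b$ belongs to the compact set $\Delta_n=\{b\in[0,1]^n:\sum b_i=m-1\}$, and $t\sigma=\alpha t=:x$. We may assume $m>1$. Comparing characteristic functions shows, as in \cite{LT}, that $S$ has the law of $\sqrt{2V}G$ with $V=Y_0+\sum b_iY_i$. Thus
\[
F(b):=\p{S>x}=\E\Psi(V),\qquad\Psi(v)=\p{\sqrt{2v}\,G>x}.
\]
The function $k(v)=\Psi'(v)=\frac{x}{4\sqrt\pi}v^{-3/2}e^{-x^2/(4v)}$ and its derivative are bounded. The derivative $k'$ is positive before $z_0=x^2/6$ and negative after it.

For a fixed $b$, put $\Phi(r)=\E k(V+rY)$, $r\geq0$. For bounded $g$ we have $\E Y_ig(Y_i)=\E g(Y_i+Y)$ and $\E Y_i^2g(Y_i)=2\E g(Y_i+Y+Y')$. Therefore $\partial_iF(b)=\Phi(b_i)$, and if $b_i=b_j=r$ with $i\neq j$, then
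\begin{equation}\label{eq:second}
(\partial_i-\partial_j)^2F(b)=\E(Y_i-Y_j)^2k'(V)=2\E k'(V+rY+rY')=2\Phi'(r).
\end{equation}

\begin{lemma}\label{lm:unimodal}
There is $r_0\in[0,\infty]$ such that $\Phi'>0$ on $(0,r_0)$ and $\Phi'<0$ on $(r_0,\infty)$.
\end{lemma}

\begin{proof}
The density $\rho$ of $V$ is positive on $(0,\infty)$, and it is log-concave as a convolution of log-concave densities. Let $D(v)=\E k'(V+v)=\int_v^\infty k'(z)\rho(z-v)\dd z$. Clearly $D<0$ on $[z_0,\infty)$. If $0\leq v<z_0$ and $v'>v$, the ratio $q(z)=\rho(z-v')/\rho(z-v)$ is nonnegative and nondecreasing for $z>v$. Thus $k'(z)(q(z)-q(z_0))\leq0$, which gives $D(v')\leq q(z_0)D(v)$. So there is $v_0\geq0$ with $D>0$ on $(0,v_0)$ and $D\leq0$ on $(v_0,\infty)$. Since $\Phi'(r)=\E YD(rY)$,
\[
r^2e^{v_0/r}\Phi'(r)=\int_0^\infty vD(v)e^{(v_0-v)/r}\dd v,
\]
and the right-hand side is strictly decreasing in $r$.
\end{proof}

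For the upper bound, let $b$ maximise $F$ on $\Delta_n$ and let $r=\max_ib_i$. If $0<b_i<r$, we can increase $b_i$ at the expense of a largest coordinate, so $\Phi(b_i)\leq\Phi(r)$. By Lemma \ref{lm:unimodal}, this forces $b_i<r_0$. Suppose there were two such indices $i,j$. Both coordinates can move in either direction, so $\Phi(b_i)=\Phi(b_j)$ and hence $b_i=b_j$. Then \eqref{eq:second} is positive, contradicting maximality. Thus all nonzero coordinates, with at most one exception, equal $r$. The corresponding sum has the law of $X_0+\sqrt rR_{(m-1)/r}$, which proves the upper bound. Each of these variables is itself a sum with the given $\alpha$, so the bound is sharp.

For the lower bound, let $b$ minimise $F$ on $\Delta_n$ and let $r=\min_ib_i\leq m/n$. If $r<b_i<1$, we can increase a smallest coordinate at the expense of $b_i$, so $\Phi(r)\geq\Phi(b_i)$, which forces $b_i>r_0$. As before, two such coordinates would be equal and would make \eqref{eq:second} negative, contradicting minimality. Therefore $X_0+\sum_{b_i>r}\sqrt{b_i}X_i$ has the law of $R_s$ for some $s\in[1,m]$. The remaining part $r\sum_{b_i=r}Y_i$ of $V$ has mean $m-s$ and variance $r(m-s)\leq m^2/n$. Replacing it by its mean, we obtain
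\[
\min_{\Delta_n}F\geq\p{R_s+\sqrt{2(m-s)}\,G>x}-\frac{m\sup k}{\sqrt n}.
\]
Any given sum can be padded with zero weights, so we may let $n\to\infty$, and the lower bound follows. It is sharp because, by the central limit theorem, $\sqrt{2(m-s)}\,G$ is the limit in law of sums of $N$ two-sided exponentials with equal weights $\sqrt{(m-s)/N}$.\hfill$\square$

\section{Generalisations}\label{sec:gen}

The norm entered the proof of the upper bound in \eqref{eq:vec} only through \eqref{eq:lip} and \eqref{eq:B}. The same bound therefore holds for $\p{f(X)>\E f(X)+t\sigma}$ whenever $f$ is Lipschitz with $2\|\nabla f\|_2^2\leq\sigma^2$ and $\|\nabla f\|_\infty\leq\sigma/\alpha$ a.e. The method can also use the whole profile of the gradient.

\begin{theorem}\label{thm:lorentz}
Let $1>w_1\geq\dots\geq w_n\geq0$, $w\neq0$, and let $f$ be $1$-Lipschitz with respect to $\|\cdot\|_w$. Then
\[
\log\E e^{f(X)-\E f(X)}\leq\int_0^\infty\psi(\bar w).
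\]
\end{theorem}

For example, if $w$ has $k$ entries equal to $\theta$ and the others vanish, the right-hand side is $-k\theta\log(1-\theta)$. For $f=\|\cdot\|_w$, with $w$ padded by more and more zeros, the left-hand side tends to $\sum_{i\geq1}\psi(\bar w(i))\geq\int_1^\infty\psi(\bar w)$, by \eqref{eq:renyi}. So no dimension-free bound can be smaller by more than $\psi(w_1)$.

\begin{proof}
Apply \eqref{eq:master} with $B$ the convex hull of the signed permutations of $w$. By convexity, for $s\geq0$ we have $\int(y_Z-s)_+=\E\sum(|Z_i|-s)_+\leq\int(w-s)_+$. Taking $s=w(u)$ gives
\[
\int_0^uy_Z\leq us+\int_0^\infty(w-s)_+=\int_0^uw,
\]
that is $\bar y_Z\leq\bar w$.
\end{proof}

We can also decide exactly which even convex costs with slope less than $1$ are admissible in Talagrand's transportation inequality for the two-sided exponential law. We state this in the dual form of Bobkov and G\"otze \cite{BG}. Particular costs were found in \cite{Mau,T2}, and criteria valid up to constants, for general laws on the line, are given in \cite{Goz}.

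\begin{theorem}\label{thm:costs}
Let $c$ be even, convex and $\lambda$-Lipschitz, $0<\lambda<1$, with $c(0)=0$. For a Borel function $g\colon\R^n\to[0,\infty)$, let $Qg(x)=\inf_z\big(g(z)+\sum_ic(x_i-z_i)\big)$. The inequality $\log\E e^{Qg(X)}\leq\E g(X)$ holds for all $n$ and $g$ if and only if
\[
\int_0^\infty\psi(\lambda\bar y)\leq\int_0^\infty c^*(\lambda y)\qquad\text{for all }y\in\D.
\]
\end{theorem}

\begin{proof}
Assume the condition. Apply Proposition \ref{prop:coupling} to $f=Qg$, with $Z_i$ the right derivative of $c$ at $X_i'-X_i$. Since
\[
f(X')\leq g(X)+\sum_ic(X_i'-X_i)=g(X)+\langle Z,X'-X\rangle-\sum_ic^*(|Z_i|),
\]
we get $\log\E e^{f(X)}\leq\E g(X)-\int c^*(y_Z)+\int\psi(\bar y_Z)\leq\E g(X)$.

Conversely, for $g=\lambda\|\cdot\|_w$, Young's inequality gives $Qg\geq g-\sum_jc^*(\lambda w_j)$. Hence $K_w(\lambda)\leq\sum_jc^*(\lambda w_j)$. It remains to use \eqref{eq:discr} and let $k\to\infty$.
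\end{proof}

\section{Further remarks}\label{sec:rem}

\subsection{Computing $\Lambda$}
The variational problem defining $\Lambda$ can be solved in terms of a power series. For $\kappa>2$, define positive numbers $d_j$ by $d_1=\frac12(1-\sqrt{1-2/\kappa})$ and
\[
\big(j-(j+1)d_1\big)d_j=\frac1{2\kappa}+\frac{j+1}2\sum_{i=2}^{j-1}d_id_{j+1-i},\qquad j\geq2.
\]
Let $\theta_\kappa$ be the radius of convergence of $\eta(p)=\sum_{j\geq1}d_jp^j$.

\begin{proposition}
For $0<\theta<1$, we have $\Lambda(\theta)=\theta^2\inf\{\kappa>2:\ \theta_\kappa\geq\theta\}$.
\end{proposition}

\begin{proof}
The function $\Lambda(\theta)/\theta^2$ is finite and at least $2$. It is nondecreasing because $\psi(p)/p^2$ is. So it suffices to show that $0<\theta_\kappa<1$ and $\Lambda(\theta_\kappa)=\kappa\theta_\kappa^2$ for every $\kappa>2$.

The recursion says that $\eta$ formally satisfies \eqref{eq:ode} with equality. As $d_1<\frac12$, for $j\geq2$ we have
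\[
\frac1{2\kappa j}\leq d_j\leq\frac12+3\sum_{i=2}^{j-1}d_id_{j+1-i}.
\]
Thus $\sum_{j\geq2}d_jp^{j-1}$ is dominated coefficientwise by the analytic solution of $M=\frac p{2(1-p)}+3M^2$ with $M(0)=0$, and $0<\theta_\kappa\leq1$. The differential equation gives $\eta(p)<p$ on $(0,\theta_\kappa)$. Since $\sum d_j=\infty$, it follows that $\theta_\kappa<1$. By monotone convergence, $\eta(\theta_\kappa)\leq\theta_\kappa$. If this inequality were strict, the equation would continue $\eta$ analytically through $\theta_\kappa$. That is impossible for a series with positive coefficients, by Pringsheim's theorem. Hence $\eta(\theta_\kappa)=\theta_\kappa$.

Lemma \ref{lm:bellman} gives $\Lambda(\theta_\kappa)\leq\kappa\theta_\kappa^2$. For the converse, let $p(u)=\theta_\kappa$ for $u\leq1$, and define $p(u)$ for $u>1$ by
\[
\log u=\int_{p(u)}^{\theta_\kappa}\frac{\dd s}{s-\eta(s)}.
\]
The integrand equals $2\kappa\eta'/\psi'$, so it is integrable at $\theta_\kappa$. Its behaviour at $0$ gives $p(u)=u^{d_1-1+o(1)}$ as $u\to\infty$. The function $y=\eta(p)=(up)'$ is nonincreasing, square integrable and bounded by $\theta_\kappa$, and $\bar y=p$. For this $y$, equality holds in \eqref{eq:bellman}, the last term there vanishes, and $uU(p(u))\to0$ at both ends. So $\int\psi(\bar y)=\kappa\int y^2$. Truncating $y$ to $(0,N)$ and letting $N\to\infty$ shows that $\Lambda(\theta_\kappa)\geq\kappa\theta_\kappa^2$.
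\end{proof}

\subsection{One-sided exponentials}
The function $\theta\|\sum|x_i|v_i\|$ also satisfies \eqref{eq:lip} with the set \eqref{eq:B}. So the upper bound in \eqref{eq:vec} holds for $\sum Y_iv_i$, the vector version of Janson's sums, with $\sigma^2=2\sup_{\|\varphi\|\leq1}\sum\varphi(v_i)^2$. The function $H$ remains optimal, because our examples depend only on the $|X_i|$.

\subsection{The mean in the lower bound}
The term $\E\|S\|$ cannot be removed from the left-hand side of \eqref{eq:vec}. Take the standard basis of $\R^{N+1}$ with the norm $\max\{|x_0|,\frac MN\sum_{i=1}^N|x_i|\}$. For large $N$ we have $\sigma=\alpha=\sqrt2$, and $\|S\|\to\max\{|X_0|,M\}$ in $L_1$ as $N\to\infty$. The lower bound in \eqref{eq:vec} thus becomes an equality in the limit, for every $M>0$.

\end{document}
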